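# Direct Effects and Hidden Features in the Cartesian Gaussian Additive Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the Cartesian linear Gaussian additive noise model reveals when only some of its features are measured, as in a targeted gene panel. With independent samples, a direct effect cannot be distinguished from one that passes through a hidden feature. We show that causal dependence between samples removes this ambiguity. If the sample graph is at least as deep as the feature graph, all direct effects between observed features are identified, whatever the number of hidden confounders and mediators. The threshold is sharp, and the sample graph may be unknown if some observed feature has no parents. For each known stable sample graph and each bound on feature depth, we find the minimax rate for estimating a direct effect from one matrix. It is attained by a bilinear form in the two columns concerned. With no bound on depth, the best possible rate is a fractional power of the sample size, which we compute.

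## 1 Introduction

An edge $l\to j$ in a gene regulatory network is meant to say that $l$ regulates $j$ directly. In statistical practice it usually says less: no *measured* gene lies in between.

The reason is simple. Let $u$ be unmeasured. Compare the chain $l\to u\to j$, with weights $\alpha,\beta$, to the graph $l\to j\leftarrow u$, with weights $\alpha\beta,\beta$. In a linear model with independent samples, both give
$$x_j=\alpha\beta x_l+\beta\epsilon_u+\epsilon_j .$$
Equal variances, non-Gaussian noise and interventions on $l$ and $j$ all fail to separate them.

Andrew, Westhead and Cutillo [1] proposed a model in which the samples have a causal graph of their own. Their Cartesian linear Gaussian additive noise model, or ⊞-LGAM, is
$$X=CX+XD^T+E,\qquad E_{ij}\sim_{i.i.d.}\mathcal N(0,1). \tag{1}$$
Here $X$ is $n\times p$, and $C$ and $D$ are weighted adjacency matrices of directed acyclic graphs (DAGs) on the samples and the features. The entry $D_{jl}$ is the direct effect of $l$ on $j$.

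In [1] every column of $X$ is observed. We ask what can be learned from only some of them. The answer rests on one property of (1): whenever a signal passes through a feature, measured or not, it spreads once more over the sample graph. The covariance of two columns therefore records the lengths of the paths that connect them.

### 1.1 Our contributions

We prove a sharp depth threshold for identifying direct effects (Theorem 1, Proposition 1). It needs no causal ordering, sparsity, faithfulness or bound on the number of hidden features. In some cases the hidden graph is identified as well (Corollary 1).

We then give matching minimax bounds at bounded depth (Theorem 2) and find the optimal exponent at unbounded depth (Theorem 3). The shape of the sample graph is decisive. One autoregression of order $m$ permits consistent estimation exactly up to feature depth $m$, while one lineage tree permits it at every depth (Section 5). All proofs are in the supplementary material, after the references.

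### 1.2 Notation

A *DAG matrix* is a real matrix that becomes strictly lower triangular when its indices are suitably ordered. The observed features form a set $S$, and $X_S$ consists of the columns $x_j$, $j\in S$. The total number of features is finite but unknown. We write
$$N=(I-C)^{-1},\qquad y_j=(I-C)x_j,$$
$$\operatorname{depth}(C)=\max\{k:C^k\ne0\},\qquad \operatorname{depth}_S(D)=\max\{k:e_j^TD^k\neq0\text{ for some }j\in S\}.$$
These depths are at most the number of edges in a longest directed path (ending in $S$, for the second). Equality holds for positive or generic weights.

For a real polynomial $g(w,v)=\sum g_{ab}w^av^b$, put
$$g[N]=\sum g_{ab}N^a(N^T)^b,\qquad \|g\|_2^2=\sum g_{ab}^2 .$$
The space $\mathbb P_h$ consists of the polynomials with $g_{00}=0$ and degree at most $h$ in each variable. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

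## 2 Background

### 2.1 Kronecker-structured models

The ⊞-LGAM is a directed relative of the Kronecker sum [11] and Sylvester [20] graphical models. Chepuri et al. [4] note that the resolvent of a Cartesian product does not factorize, and introduce a product of DAGs for which it does. Under their product, the rows of $(I-C)X$ are independent draws from an ordinary linear model, so the ambiguity of Section 1 remains. Our results exploit the failure to factorize.

### 2.2 Causal structure discovery with hidden variables

With independent samples, hidden mediators are absorbed into the edges. This is done in the canonical non-Gaussian models of Hoyer et al. [9]. Likewise, the criterion of Sturma and Drton [16] for arbitrarily structured latent variables identifies *semi-direct* effects, which sum the direct effect and all effects through hidden nodes.

The closest work concerns time series.

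- Geiger et al. [6] allow at most as many hidden series as observed ones. They need either non-Gaussian noise or no influence from observed to hidden series, and in the second case a finite ambiguity remains.
- Salehkaleybar et al. [14] recover direct edges and the lengths of hidden paths, provided the hidden noise is weak.
- Hochsprung et al. [8] identify direct effects given graphical knowledge, with no edges from observed to hidden series.

These papers allow more general dynamics than (1). Within (1), we remove all of the listed restrictions, allow any sample DAG and obtain optimal rates.

Dependence between samples has also been used to remove spatial confounding [15, 18] and to detect hidden factors in cell lineages [10]. Bramoullé et al. [2] identify peer effects through linear independence of powers of a network matrix. Our Lemma 2 is a two-sided version of that idea.

We borrow several standard tools: the trek rule [17], uniqueness of minimal realizations [7], and the duality between linear estimators and two-point lower bounds [5]. Fractional rates arising from analytic continuation are familiar from [13, 19].

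## 3 The partially observed model

We observe $X_S$ from (1). Define the polynomial matrices
$$F(w)=(I-wD)^{-1},\qquad T(w,v)=F(w)F(v)^T=\sum_{a,b\ge0}D^a(D^T)^b\,w^av^b .$$
The coefficient of $w^av^b$ in $T_{jl}$ is the total weight of the pairs of directed paths that start at a common feature and reach $j$ in $a$ steps and $l$ in $b$ steps. In particular, the coefficient of $w$ is the direct effect $D_{jl}$. Mediated effects of $l$ on $j$ contribute $w^2,w^3,\dots$, and common causes contribute multiples of $wv$.

**Lemma 1.** *The vectors $y_j$ are jointly centered Gaussian, with $\mathbb E\,y_jy_l^T=T_{jl}[N]$.*

With independent samples $N=I$, so only $T_{jl}(1,1)$ is visible. Otherwise more can be seen. The two graphs of Section 1 give cross-covariances $\alpha\beta N^2$ and $\alpha\beta N$, which differ as soon as the sample graph has an edge.

**Theorem 1 (Depth Theorem).** *Suppose $\operatorname{depth}_S(D)\le\operatorname{depth}(C)$. Let $(C',D')$ be any model giving the same law of $X_S$, where $D'$ may have any size, ordering and depth. Assume either that $C'=C$ or that some feature in $S$ has no parents in $D$. Then $C'=C$ and $T'_{SS}=T_{SS}$. In particular,*
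$$D'_{SS}=D_{SS},$$
*and for every $a$ the total effect along paths of length $a$ between observed features is identified.*

The competitor $D'$ is not assumed to be shallow. The proof shows that it must be, by extending to every depth the observation that source nodes have minimal variance [3, 12].

**Proposition 1.** *Neither assumption can be dropped.*

*(a) For every $C$ and any two DAG matrices $B,B'$ on $S$, there are $D,D'$ with $D_{SS}=B$ and $D'_{SS}=B'$ that give the same law of $X_S$, and both have $\operatorname{depth}_S$ equal to $\operatorname{depth}(C)+1$.*

*(b) There are models $(C,D)$ and $(C',D')$ with the same law of $X_S$ such that $\operatorname{depth}_S(D)\le\operatorname{depth}(C)$ but $D'_{SS}\ne D_{SS}$.*

When $B=0$, the graph $D$ in (a) is a union of disjoint paths. The threshold in Theorem 1 is therefore also sharp if feature depth is measured by the longest path.

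**Corollary 1.** *In Theorem 1, suppose the hidden features of $D$ can be listed as $u_1,\dots,u_m$ so that each is an ancestor of the next and $u_m$ has a child. Then $D'$ has at least $m$ hidden features. If it has exactly $m$, then $D'=D$ up to relabeling the hidden features and changing their signs.*

For example, suppose that a directed path visits all $p$ features, and that $C$ is known and has depth at least $p-1$. Then the law of the *last column alone* determines the whole weighted feature graph, in the sense of Corollary 1.

**Corollary 2.** *In the tensor ⊞-LGAM of [1], suppose that only axis $\ell$ has hidden indices. Then Theorem 1 holds with $D=C_\ell$ and $C$ the Kronecker sum of the other factors, under the condition*
$$\operatorname{depth}_S(C_\ell)\le\sum_{i\ne\ell}\operatorname{depth}(C_i).$$

## 4 Theory

We now estimate a direct effect from a single matrix, with $C$ known. Fix $\delta>0$ and $S=\{j,l\}$. For $1\le h\le\infty$, let $\mathbb D_h$ contain all feature DAG matrices, of any size, with $\|D\|\le\delta$ and $\operatorname{depth}_S(D)\le h$. The minimax risk is
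$$\mathcal R_h(C)=\inf_{\hat\theta}\ \sup_{D\in\mathbb D_h}\mathbb E\big(\hat\theta(x_j,x_l)-D_{jl}\big)^2 .$$
Our bounds are unchanged if further columns are observed, since those features could be isolated.

**Definition 1 (Effective sample size).** *For finite $h$,*
$$\nu_h(C)=\min\big\{\|g[N]\|_F^2+\|g\|_2^2:\ g\in\mathbb P_h,\ g_{10}=1\big\}.$$

This is a least squares problem in fewer than $(h+1)^2$ unknowns, and it involves only the sample graph. With $g^*$ its minimizer, our estimator is
$$\hat D_{jl}=\frac{y_j^T\,g^*[N]\,y_l}{\nu_h(C)}. \tag{2}$$
It uses no other column and no ordering of the features.

**Theorem 2.** *For every sample DAG and every finite $h\geq1$,*
$$\frac{\min(1,\delta/2)^{4h}}{256\,\nu_h(C)}\ \le\ \mathcal R_h(C)\ \le\ \sup_{D\in\mathbb D_h}\mathbb E(\hat D_{jl}-D_{jl})^2\ \le\ \frac{3}{\nu_h(C)}\Big(\sum_{a=0}^h\delta^a\|N\|^a\Big)^4 .$$

Thus $\mathcal R_h(C)\asymp1/\nu_h(C)$ over all stable sample graphs, meaning those with $\|N\|$ bounded. The number of hidden features does not appear. An estimated sample graph can also be used.

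**Corollary 3.** *Let $\hat C$ be a DAG matrix independent of $(x_j,x_l)$. Suppose that $\|N\|$, $\|I-\hat C\|$ and $\|(I-\hat C)^{-1}\|$ are at most $\kappa$. Given $\hat C$, the estimator (2) computed from $\hat C$ has mean squared error*
$$O_{h,\delta,\kappa}\left(\frac{1+\|\hat C-C\|_F^2}{\nu_h(\hat C)}\right).$$

Isolated control features are independent draws from an ordinary linear model with graph $C$, so they can supply such a $\hat C$.

Finally, we remove the bound on depth. For $\rho>0$ with $\rho+\delta<1$, define
$$\lambda_\pm=\operatorname{artanh}\frac{\delta}{1\mp\rho},\qquad r_\pm=\tanh\frac{\lambda_+\pm\lambda_-}{2},\qquad \gamma=\frac{\log r_+}{\log r_-}\in(0,1). \tag{3}$$

**Theorem 3.** *The following hold, with $A$ and the $o(1)$ terms depending only on $\rho$ and $\delta$.*

*(a) Every DAG on $n$ samples with $\|C\|\le\rho$ has $\mathcal R_\infty(C)\ge n^{-\gamma-o(1)}$.*

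*(b) If $C$ consists of $M$ disjoint directed paths with edge weight $\rho$, each with at least $A\log M$ vertices, then $\mathcal R_\infty(C)=M^{-\gamma+o(1)}$, however long the paths are.*

*Taking $M\asymp n/\log n$ in (b) gives*
$$\inf_{\|C\|\le\rho}\mathcal R_\infty(C)=n^{-\gamma+o(1)} .$$

**Example 1.** *For $\rho=1/2$ and $\delta=1/4$, the exponent is $\gamma\approx0.64$.*

## 5 Results

We evaluate Theorem 2 on four families of sample graphs.

**Proposition 2.** *For fixed $h\geq 1$, $\delta$ and edge weights, the risk has the order shown in Table 1 as $n\to\infty$.*

| Sample graph | Order of $\mathcal R_h(C)$ |
|---|---|
| Independent samples | $1$ |
| One AR($m$) series, $h\le m$ | $1/n$ |
| One AR($m$) series, $h>m$ | $1$ |
| Complete binary tree | $1/n$ |
| Square grid | $1/n$ |

*Table 1: Minimax squared error for a direct effect at feature depth $h$. The graphs are specified below.*

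### 5.1 Autoregressive samples

Here $C_{st}=c_{s-t}$ for $1\le s-t\le m$, and $C_{st}=0$ otherwise. We assume that $c_1c_m\ne0$ and that $\varphi(z)=1-\sum_ic_iz^i$ has no zeros in $|z|\le1$.

This graph has depth $n-1$, so Theorem 1 identifies direct effects once $n>h$. For $h>m$, however, the information needed to separate some feature graphs comes only from the start of the series and stays bounded. Consistent estimation is then impossible.

### 5.2 Lineages and grids

The tree has edges from mother to daughter, with a common weight $\rho_0\in(0,1/\sqrt2)$. The grid has edges pointing right and down, with a common weight $\rho_0\in(0,1/2)$. Both give the parametric rate at every fixed depth. On the tree, we also show that $\mathcal R_\infty(C)=n^{-\Theta(1)}$ whenever $\sqrt2\rho_0+\delta<1$.

## 6 Discussion

In the ⊞-LGAM, a sufficiently deep sample graph makes it possible to tell whether an edge is direct relative to *all* features, measured or not. The effective sample size $\nu_h(C)$ measures how well a given design does this.

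Equal noise variances are used in Theorem 1, but they are not essential to the estimator. If feature $u$ has noise variance $\sigma_u^2$, Lemma 1 holds with $T=F(w)\operatorname{diag}(\sigma_u^2)F(v)^T$. Then (2) estimates $\sigma_l^2D_{jl}$, which has the same sign and support as $D_{jl}$.

The main limitation is the model's own assumption that all features, including hidden ones, spread over the samples through the same $C$. The constants in Theorem 2 can be exponential in $h$. Our lower bounds use graphs on $2h+2$ features in which long paths cancel, so if $\mathbb D_h$ were defined by longest paths they would apply at path length $2h+1$. We have not treated hidden samples or found the exact exponent for trees at unbounded depth.

## References

[1] B. Andrew, D. R. Westhead and L. Cutillo. The Cartesian Gaussian additive noise model for causal inference with dependent samples. *NeurIPS Workshop: New Perspectives in Advancing Graph Machine Learning*, 2025.

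[2] Y. Bramoullé, H. Djebbari and B. Fortin. Identification of peer effects through social networks. *Journal of Econometrics*, 150, 2009.

[3] W. Chen, M. Drton and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 106, 2019.

[4] S. P. Chepuri, A. G. Marques, M. Devmurari and G. Mateos. Signal processing over product DAGs: causal shifts and filters. arXiv:2609.40275, 2026.

[5] D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

[6] P. Geiger, K. Zhang, M. Gong, D. Janzing and B. Schölkopf. Causal inference by identification of vector autoregressive processes with hidden components. *ICML*, 2015.

[7] B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 14, 1966.

[8] T. Hochsprung, J. Runge and A. Gerhardus. Using time structure to estimate causal effects. arXiv:2504.11076, 2025.

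[9] P. O. Hoyer, S. Shimizu, A. J. Kerminen and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49, 2008.

[10] F. A. Hughes, A. R. Barr and P. Thomas. Patterns of interdivision time correlations reveal hidden cell cycle factors. *eLife*, 11, 2022.

[11] A. Kalaitzis, J. Lafferty, N. D. Lawrence and S. Zhou. The bigraphical lasso. *ICML*, 2013.

[12] J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101, 2014.

[13] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[14] S. Salehkaleybar, J. Etesami, N. Kiyavash and K. Zhang. Learning vector autoregressive models with latent processes. *AAAI*, 2018.

[15] P. Schnell and G. Papadogeorgou. Mitigating unobserved spatial confounding when estimating the effect of supermarket access on cardiovascular disease deaths. *Annals of Applied Statistics*, 14, 2020.

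[16] N. Sturma and M. Drton. Trek-based parameter identification for linear causal models with arbitrarily structured latent variables. arXiv:2507.18170, 2025.

[17] S. Sullivant, K. Talaska and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38, 2010.

[18] T. Tang, X. Li and B. Li. Identifiability of treatment effects with unobserved spatially varying confounders. arXiv:2602.23291, 2026.

[19] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 60, 2020.

[20] Y. Wang, B. Jang and A. Hero. The Sylvester graphical lasso (SyGlasso). *AISTATS*, 2020.

# Supplementary material

## A Identification

### A.1 Proof of Lemma 1

Equation (1) reads $X=NE+NXD^T$. Since $D$ is nilpotent, iteration gives $X=\sum_aN^{a+1}E(D^T)^a$. With $\epsilon_u$ the columns of $E$,
$$y_j=\sum_uF_{ju}(N)\epsilon_u .$$
Hence $\mathbb E\,y_jy_l^T=\sum_uF_{ju}(N)F_{lu}(N)^T=T_{jl}[N]$. ∎

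### A.2 Proof of Theorem 1

**Lemma 2.** *Let $k=\operatorname{depth}(C)$. Then $g[N]=0$ if and only if $g$ lies in the ideal generated by $(w-1)^{k+1}$ and $(v-1)^{k+1}$.*

*Proof.* The matrix $U=N-I=CN$ satisfies $U^k\ne0=U^{k+1}$. Write $g=\sum\tilde g_{ab}(w-1)^a(v-1)^b$, so that
$$g[N]=\sum_{a,b\le k}\tilde g_{ab}U^a(U^T)^b .$$
This vanishes on the ideal. If $g$ is outside the ideal, choose $a,b\le k$ with $\tilde g_{ab}\ne0$ and $a+b$ minimal. Then $U^{k-a}g[N](U^T)^{k-b}=\tilde g_{ab}U^k(U^k)^T\ne0$. ∎

*Step 1: the sample graph.* Suppose $j\in S$ has no parents in $D$. Then $\operatorname{Cov}(x_j)=NN^T$, which has determinant 1. Acyclicity gives $F'_{jj}=1$, so in the competing model
$$\operatorname{Cov}(x_j)=N'(I+P)N'^T,\qquad P=\sum_{u\ne j}F'_{ju}(N')F'_{ju}(N')^T\succeq0 .$$
Comparing determinants forces $P=0$. Thus $NN^T=N'N'^T$. Peters and Bühlmann [12] prove that a linear Gaussian DAG model with equal noise variances is determined by its covariance. Hence $C'=C$.

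*Step 2: the competitor is shallow.* Let $k=\operatorname{depth}(C)$, and let $\pi$ take the remainder of a univariate polynomial modulo $(w-1)^{k+1}$. For $j,l\in S$, the polynomial $T_{jl}$ has degree at most $k$ in each variable. Lemmas 1 and 2 therefore give
$$\sum_u(\pi F'_{ju})(w)\,(\pi F'_{lu})(v)=T_{jl}(w,v). \tag{4}$$
Setting $l=j$ and $w=v=0$ gives $\sum_u(\pi F'_{ju})(0)^2=1$. The term $u=j$ already equals 1, so all the others vanish. With $\phi_a=(\pi w^a)(0)$, this says
$$e_j^T\sum_a\phi_aD'^a=e_j^T .$$
Now $\phi_0=1$ and $\phi_1=\dots=\phi_k=0$. Also $\phi_{k+1}=(-1)^k$, because $\pi w^{k+1}=w^{k+1}-(w-1)^{k+1}$. Therefore
$$e_j^TD'^{\,k+1}\big((-1)^kI+\phi_{k+2}D'+\cdots\big)=0 .$$
The bracket is invertible because $D'$ is nilpotent. Hence $\operatorname{depth}_S(D')\le k$.

*Step 3.* It follows that $\pi F'_{ju}=F'_{ju}$ for $j\in S$, so (4) says $T'_{SS}=T_{SS}$. The coefficient of $w^av^0$ gives $(D'^a)_{SS}=(D^a)_{SS}$. ∎

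### A.3 Proof of Proposition 1

The next lemma constructs a feature graph with prescribed $T_{SS}$. It underlies all our lower bounds.

**Lemma 3.** *Totally order $S$, and fix $h\ge1$ and $\beta>0$. Let $G$ be a positive definite matrix indexed by $S\times\{0,\dots,h\}$. Suppose that $G_{(j,0),(j,0)}=1$, and that $G_{(j,0),(l,b)}=0$ whenever $l<j$, or $l=j$ and $b\ge1$. Then there is a DAG matrix $D$ on this index set, with $j\in S$ identified with $(j,0)$, such that*
$$T_{jl}=\sum_{a,b\le h}G_{(j,a),(l,b)}(\beta w)^a(\beta v)^b,\qquad D^{h+1}=0,\qquad \|D\|\le\beta\sqrt{\frac{\lambda_{\max}(G)}{\lambda_{\min}(G)}} .$$
*For every $C$, the covariance of $(y_j)_{j\in S}$ is at least $\lambda_{\min}(G)I$.*

*Proof.* Order the indices by increasing $j$ and, for equal $j$, by decreasing $a$. Let $G=LL^T$ be the Cholesky factorization. The assumptions on row $(j,0)$ of $G$ give $e_{(j,0)}^TL=e_{(j,0)}^T$.

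Let $J$ have entries $J_{(j,a),(j,a+1)}=1$ and all others zero. It is strictly lower triangular, and hence so is $D=\beta L^{-1}JL$. The claims about $D^{h+1}$ and $\|D\|$ follow. Moreover $e_{(j,0)}^TD^a=\beta^ae_{(j,a)}^TL$ for $a\le h$, which gives the formula for $T_{jl}$.

By Lemma 1, the covariance is $V(G\otimes I_n)V^T$ with $V=I_S\otimes[\beta^hN^h,\dots,\beta N,I]$. Finally, $VV^T\succeq I$. ∎

We mostly use one special case. Given polynomials $g^{jl}\in\mathbb P_h$ divisible by $w$, for $l<j$, take $G$ symmetric with identity diagonal blocks and
$$G_{(j,a),(l,b)}=g^{jl}_{ab}\,\beta^{-a-b}. \tag{5}$$
If $\|G-I\|<1$, Lemma 3 gives $T_{jl}=g^{jl}$ and $T_{jj}=\sum_{a\le h}(\beta^2wv)^a$.

*(a)* Put $h=\operatorname{depth}(C)+1$. Order $S$ causally for $B$, and use (5) with $g^{jl}=B_{jl}\,w(1-v)^h$. For large $\beta$ we have $\|G-I\|<1$. The resulting $D$ has $\operatorname{depth}_S(D)=h$ and $D_{SS}=B$. By Lemma 2, $g^{jl}[N]=0$. The observed columns are thus independent, with a law that does not involve $B$. Repeat the construction for $B'$, using a $\beta$ large enough for both.

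*(b)* Take $n=2$, $C_{21}=3$ and $S=\{l,j\}$. Give each observed feature its own hidden parent with weight 1, and add no other edges. Both depths equal 1. The two columns are independent, each with covariance $\left(\begin{smallmatrix}2&9\\9&47\end{smallmatrix}\right)$.

For the competitor, let $C'_{21}=4$, $f_1=(7w-3w^2)/4$ and $f_2=(w^2-w)/2$. Since $1,f_1,f_2$ are linearly independent, Lemma 3 with $h=2$ realizes
$$T'_{jj}=T'_{ll}=1+f_1(w)f_1(v)+f_2(w)f_2(v),\qquad T'_{jl}=\varepsilon w(1-v)^2$$
for small $\varepsilon\ne0$. Then $T'_{jl}[N']=0$ and $T'_{jj}[N']=\left(\begin{smallmatrix}2&1\\1&7\end{smallmatrix}\right)$, so $N'T'_{jj}[N']N'^T=\left(\begin{smallmatrix}2&9\\9&47\end{smallmatrix}\right)$. The laws agree, but $D'_{jl}=\varepsilon\ne0=D_{jl}$. ∎

### A.4 Proofs of Corollaries 1 and 2

*Corollary 1.* We first show that the rows $e_j^TD^a$, for $j\in S$ and $a\ge0$, span $\mathbb R^p$. Their common kernel is $D$-invariant and consists of vectors vanishing on $S$. If it is nonzero, nilpotency gives a vector $x\ne0$ in it with $Dx=0$.

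Let $u_i$ be the first hidden feature in the support of $x$. Let $c$ be the next vertex on a path from $u_i$ to $u_{i+1}$, or any child of $u_i$ if $i=m$. By acyclicity, no later hidden feature is a parent of $c$. Hence $(Dx)_c=D_{cu_i}x_{u_i}\ne0$, a contradiction.

By Theorem 1, the rows $e_j^TD'^a$ have the same Gram matrix as the rows $e_j^TD^a$. Thus $D'$ has at least $p$ features. If it has exactly $p$, there is an orthogonal $O$ with $e_j^TD'^a=e_j^TD^aO$ for all $j\in S$ and $a\ge0$. Taking $a=0$ shows that $O=\operatorname{diag}(I_S,Q)$, and the spanning property gives $D'=O^TDO$.

Let $H$ be the hidden set, and order the hidden features of $D'$ causally. For a diagonal matrix $Z$ on $S$, put
$$W=D_{HH}+D_{HS}Z(I-D_{SS}Z)^{-1}D_{SH},$$
and define $W'$ likewise from $D'$. Then $W'=Q^TWQ$. Both matrices are strictly lower triangular, because their entries sum over directed paths with interior in $S$.

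Distinct paths with the same endpoints contribute distinct monomials in $Z$, and a path from $u_i$ to $u_{i+1}$ has no hidden interior vertex. For generic $Z$, every subdiagonal entry of $W$ is therefore nonzero. So $W^i$ and $W'^i$ have rank $m-i$, and both have image $\operatorname{span}(e_{i+1},\dots,e_m)$. Hence $Q$ is triangular. Being orthogonal, it is diagonal with entries $\pm1$. ∎

*Corollary 2.* Flattening the other axes gives (1). Put $k_i=\operatorname{depth}(C_i)$ and $k=\sum_{i\neq\ell}k_i$. By the multinomial theorem, $C^k$ is a positive multiple of $\bigotimes_{i\ne\ell}C_i^{k_i}\neq0$, and $C^{k+1}=0$. ∎

## B Minimax rates

### B.1 A two-point bound

**Lemma 4.** *Let $0<\eta\le1/2$ and $\beta>0$ satisfy $\beta\sqrt{(1+\eta)/(1-\eta)}\le\delta$. If $g\in\mathbb P_h$ has*
$$\|g(w/\beta,v/\beta)\|_2\le\eta,\qquad \|g[N]\|_F\le1/4,$$
*then $\mathcal R_h(C)\ge g_{10}^2/16$.*

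*Proof.* Write $g=g^++g^-$, where $g^-=g(0,v)$. Then $g^+$ is divisible by $w$ and $g^-$ by $v$. Using (5) with $l<j$, construct a model with $T_{jl}=g^+$. Using it with $j<l$, construct a second model with $T_{jl}(w,v)=T_{lj}(v,w)=-g^-$.

In both cases $\|G-I\|\le\eta$, so both models lie in $\mathbb D_h$. Their values of $D_{jl}$ are $g_{10}$ and $0$.

The two covariances $\Sigma_1,\Sigma_2$ of $(y_j,y_l)$ are at least $I/2$. Their difference $\Delta$ has zero diagonal blocks and off-diagonal block $g[N]$. The sum of the two Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}(\Sigma_1^{-1}\Delta\Sigma_2^{-1}\Delta)\le2\|\Delta\|_F^2=4\|g[N]\|_F^2\le\tfrac14 .$$
By Pinsker's inequality, the total variation distance is below $1/2$. Le Cam's two-point bound now gives risk at least $g_{10}^2/16$. ∎

### B.2 Proofs of Theorem 2 and Corollary 3

Write $\nu=\nu_h(C)$, so that $\|g^*[N]\|_F$ and $\|g^*\|_2$ are at most $\sqrt\nu$.

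*Lower bound.* Apply Lemma 4 with $\beta=\delta/2$, $\eta=1/2$ and $g=\min(1,\beta)^{2h}g^*/(4\sqrt\nu)$.

*Upper bound.* The optimality condition for $g^*$ is
$$\langle g^*[N],f[N]\rangle_F+\langle g^*,f\rangle_2=\nu f_{10}\qquad(f\in\mathbb P_h).$$
Taking $f=T_{jl}\in\mathbb P_h$ and using Lemma 1 gives
$$\mathbb E\hat D_{jl}=D_{jl}-\langle g^*,T_{jl}\rangle_2/\nu .$$
Let $\Lambda=(\sum_{a\le h}\delta^a\|N\|^a)^2$. The entries of $D^a(D^T)^b$ are at most $\delta^{a+b}$ in absolute value, and $\|N\|\ge1$. So $\Lambda$ bounds both $\|T_{jl}\|_2$ and the operator norms of the blocks $\Sigma_{jj},\Sigma_{ll},\Sigma_{lj}$ of the covariance of $(y_j,y_l)$. In particular, the squared bias is at most $\Lambda^2/\nu$.

With $W=g^*[N]/\nu$, Isserlis' formula gives
$$\operatorname{Var}\hat D_{jl}=\operatorname{tr}(W^T\Sigma_{jj}W\Sigma_{ll})+\operatorname{tr}(W\Sigma_{lj}W\Sigma_{lj})\le2\Lambda^2\|W\|_F^2\le2\Lambda^2/\nu .$$
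Adding the two terms proves the theorem. ∎

*Corollary 3.* The computed residuals are $\hat y_j=Py_j$, where $P=(I-\hat C)N=I+(C-\hat C)N$ has norm at most $\kappa^2$. Also $\hat N-N=\hat N(\hat C-C)N$. Telescoping each product gives
$$\big\|\mathbb E\,\hat y_j\hat y_l^T-T_{jl}[\hat N]\big\|_F=O(\|\hat C-C\|_F).$$
The preceding argument applies with covariance blocks bounded by $\kappa^4\Lambda$. By Cauchy–Schwarz, the additional bias is $O(\|\hat C-C\|_F/\sqrt{\nu_h(\hat C)})$. ∎

### B.3 Proof of Theorem 3

The map $z\mapsto1/(1-\rho z)$ sends the closed unit disc onto the disc $K$ with diameter $[1/(1+\rho),1/(1-\rho)]$. For $0<\beta\le\delta$, define $r_\pm$ and $\gamma_\beta$ by (3) with $\beta$ in place of $\delta$. Put
$$\zeta(w)=\frac{\beta w-r_+}{1-r_+\beta w},\qquad k=\left\lceil\frac{\log M}{2\log(1/r_-)}\right\rceil .$$
The map $\zeta$ sends $|w|<1/\beta$ onto the unit disc and sends $0$ to $-r_+$. By the subtraction formula for $\tanh$, it sends $K$ onto $|\zeta|\le r_-$. Our choice of $k$ gives
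$$r_-^k\asymp M^{-1/2},\qquad r_+^k\asymp M^{-\gamma_\beta/2}. \tag{6}$$

*Lower bounds.* Fix $\beta<\delta$, and choose $\eta$ as in Lemma 4. For (a), set $M=n$ and $q=1$. For (b), set $q=(1-w)(1-v)-\rho^2wv$. In that case $q[N]=N(CC^T-\rho^2I)N^T$, and $CC^T-\rho^2I$ is $-\rho^2$ times the projection onto the $M$ initial vertices. In both cases,
$$q_{00}=1,\qquad \|q[N]\|_F=O(\sqrt M).$$

Consider the power series $g=\varepsilon w\,\zeta(w)^kq(w,v)$. Von Neumann's inequality says that $\|f(B)\|\le\sup_{|z|\le1}|f(z)|$ when $\|B\|\le1$ and $f$ is analytic near the closed unit disc. Applied to $B=C/\rho$, it gives $\|\zeta(N)\|\le r_-$. Hence
$$\|g[N]\|_F=\varepsilon\|N\zeta(N)^kq[N]\|_F=O(\varepsilon r_-^k\sqrt M)=O(\varepsilon).$$
Since $|\zeta|=1$ on $|w|=1/\beta$, Parseval's identity also gives $\|g(w/\beta,v/\beta)\|_2=O(\varepsilon)$, uniformly in $k$.

For a small $\varepsilon$ depending only on $\rho,\beta,\delta$, both inequalities of Lemma 4 hold strictly. As $\|N\|\le1/(1-\rho)<1/\beta$, they also hold for a sufficiently long Taylor truncation of $g$. Therefore
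$$\mathcal R_\infty(C)\ge\varepsilon^2r_+^{2k}/16\gtrsim M^{-\gamma_\beta}.$$
Letting $\beta\uparrow\delta$ proves both lower bounds.

*Upper bound in (b).* Now take $\beta=\delta$. Uniformly over $\mathbb D_\infty$,
$$|T_{jl}(w,v)|\le(1-\delta|w|)^{-1}(1-\delta|v|)^{-1}\qquad(|w|,|v|<1/\delta). \tag{7}$$
We estimate $T_{jl}$ on $K\times K$ and then extrapolate to the origin.

Fix $\tau\in(1,(1-\delta)/\rho)$, and set $A=1/(2\log\tau)$ and $s=\lceil A\log M\rceil$. Expand
$$T_{jl}\Big(\frac1{1-\rho z},\frac1{1-\rho z'}\Big)=\sum_{a,b}\Phi_{ab}z^az'^b .$$
By (7) and Cauchy's estimate, $\Phi_{ab}=O(\tau^{-a-b})$.

Number the vertices of each path from 0. On one path $C=\rho J$, with $J$ the lower shift, so $T_{jl}[N]=\sum\Phi_{ab}J^a(J^T)^b$. Its $(a,b)$ entry is $\mu_{ab}=\sum_{t=0}^{\min(a,b)}\Phi_{a-t,b-t}$. Hence
$$\Phi_{ab}=\mu_{ab}-\mu_{a-1,b-1},$$
where terms with a negative index are zero.

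For $a,b<s$, estimate $\mu_{ab}$ by averaging $(y_j)_a(y_l)_b$ over the $M$ independent paths. The entries of $y_j$ and $y_l$ have variance at most $(1-\delta/(1-\rho))^{-2}$, so each average has variance $O(1/M)$. This gives estimates $\hat\Phi_{ab}$ for $a,b<s$, and we set the others to zero. They define a function $\hat T$, analytic near $K\times K$, whose error $\Delta=\sup_{K\times K}|\hat T-T_{jl}|$ satisfies
$$(\mathbb E\Delta^2)^{1/2}=O(s^2M^{-1/2}+\tau^{-s})=M^{-1/2+o(1)} .$$

Next expand $T_{jl}=\sum t_{ab}\zeta(w)^a\zeta(v)^b$, and expand $\hat T$ likewise. For any fixed $R\in(r_+,1)$, Cauchy's estimate and (7) give
$$|\hat t_{ab}-t_{ab}|\le\Delta\,r_-^{-a-b},\qquad t_{ab}=O_R(R^{-a-b}).$$
The target is
$$D_{jl}=\partial_wT_{jl}(0,0)=\zeta'(0)\sum_{a,b}a\,t_{ab}(-r_+)^{a+b-1}.$$
Let $\hat\theta$ be the same sum with $\hat t_{ab}$ in place of $t_{ab}$, restricted to $a+b\le k$. Then
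$$|\hat\theta-D_{jl}|=O_R\big(k^3r_+^k(\Delta\,r_-^{-k}+R^{-k})\big).$$
By (6), the mean squared error is at most $M^{-\gamma+\log R/\log r_-+o(1)}$. The estimator does not depend on $R$, so we may let $R\uparrow1$. ∎

### B.4 Proof of Proposition 2

In each family $\|N\|$ is bounded, so by Theorem 2 it suffices to find the order of $\nu_h$. Always $\nu_h\ge1$, and the choice $g=w$ gives $\nu_h=O(n)$. For independent samples, $g=w(1-v)$ gives $\nu_h\le2$.

*Autoregressions.* Let $\psi=1/\varphi$. The Taylor coefficients $\psi^{(a)}_i$ of $\psi^a$ decay geometrically, and
$$(N^a(N^T)^b)_{st}=\sum_{1\le r\le\min(s,t)}\psi^{(a)}_{s-r}\psi^{(b)}_{t-r} .$$
Extending the sum to all integers $r\le\min(s,t)$ changes it by $O(\vartheta^{s+t})$, for some $\vartheta<1$. So $g[N]$ is within Frobenius distance $O(\|g\|_2)$ of the Toeplitz matrix with symbol $\sigma_g(z)=g(\psi(z),\psi(1/z))$.

Two things follow. First, the quadratic forms $\|g[N]\|_F^2/n$ on $\mathbb P_h$ converge to the mean of $|\sigma_g|^2$ over the unit circle. Second, $\|g[N]\|_F$ is bounded if $\sigma_g=0$.

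Let $h\le m$, and suppose that $\sigma_g=0$ for some nonzero $g\in\mathbb P_h$. Write $g=w^av^bf$, with $f$ divisible by neither variable. Then $\sigma_f$ vanishes as a rational function. As $z\to\infty$, we have $\psi(z)=O(z^{-m})$ and $\psi(1/z)-1\sim c_1/z$. Hence $(1-v)^m$ divides the nonzero polynomial $f(0,v)$. Letting $z\to0$ shows likewise that $(1-w)^m$ divides $f(w,0)\neq0$.

The degree bound now forces $a=b=0$ and $g(0,v)=\lambda(1-v)^m$ with $\lambda\ne0$. This contradicts $g_{00}=0$. The limiting form is therefore positive definite, and $\nu_h\asymp n$.

Let $h>m$. Let $q(w,v)$ be the Sylvester resultant of $w\varphi(z)-1$ and $z^m(v\varphi(1/z)-1)$, both regarded as having degree $m$ in $z$. It has degree at most $m$ in each variable, with $\sigma_q=0$ and $q(0,0)=\pm1$. The choice $g=wq/q(0,0)$ gives $\nu_h=O(1)$.

*Grid.* Repeat the Toeplitz approximation with indices in $\mathbb Z^2$ and $\psi=1/(1-\rho_0z_1-\rho_0z_2)$. The error in entry $(s,t)$ decays geometrically both in $|s-t|$ and in the distance to the boundary. Its squared Frobenius norm is thus $O(\sqrt n\,\|g\|_2^2)$. So $\|g[N]\|_F^2/n$ converges to the mean of $|g(\psi,\bar\psi)|^2$ over the torus.

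The values of $\psi$ on the torus fill a disc, and a polynomial with $g(w,\bar w)=0$ on a disc is zero. The limiting form is again positive definite, and $\nu_h\asymp n$.

*Tree.* Fix $s\geq1$ and a vertex of height $s$, where leaves have height 0. For $0\le a<s$, take the indicator of the generation-$a$ descendants of its left child, subtract the corresponding indicator for its right child, and normalize to obtain $f_a$. With $f_{-1}=f_s=0$,
$$Cf_a=\sqrt2\rho_0f_{a+1},\qquad C^Tf_a=\sqrt2\rho_0f_{a-1}.$$
The $(n+1)/2^{s+1}$ vertices of height $s$ thus give orthogonal subspaces, invariant under $C$ and $C^T$. On each, $C$ acts as a path with $s$ vertices and weight $\sqrt2\rho_0$.

Take $s=h+1$. By Lemma 2, the map $g\mapsto g[N]$ for one such path is injective on $\mathbb P_h$. Summing over the paths gives $\|g[N]\|_F^2\gtrsim n\|g\|_2^2$, so $\nu_h\asymp n$.

For the claim about $\mathcal R_\infty$ in Section 5.2, take $s=\lfloor\frac12\log_2n\rfloor$. Projecting $X$ onto these subspaces gives at least $\sqrt n/2$ independent copies of the path model. Apply Theorem 3(b) to $\lfloor\min(\sqrt n/2,e^{s/A})\rfloor$ of them for the upper bound. Since $\|C\|=\sqrt2\rho_0$, Theorem 3(a) gives the lower bound. ∎
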